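# Generalization of Encoder–Generator Models: A Short Proof and the Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhu and Shkurti (2025) bound the generalization gap of a learned encoder–generator pair by a KL term for the encoder and a conditional information term for the generator. We give a short argument for bounds of this form, using only two likelihood ratios and the inequality $\log t\le t-1$. It proves (1) their bound, with the same hypothesis and constants, when the information term is measured against the sample-averaged generator, as it is in their own proof; and (2) the bound with Shannon's conditional mutual information and a doubled KL term. Some amendment is unavoidable, because **the published theorem, read literally, is false**. We give a counterexample on three points and show that both constants in (2) are optimal at every sample size.

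## 1 Introduction

Variational autoencoders (VAEs) and diffusion models (DMs) are trained to invert an encoder on a finite sample. They are then run on latent codes drawn from a prior. A model can reconstruct its training set perfectly and still generate poorly, so one would like to bound the difference between the two errors. The main theorem of Chen, Zhu and Shkurti (2025, Theorem 4.1), henceforth CZS, states such a bound for all encoder–generator pairs, and their guarantees for VAEs and DMs are derived from it.

This paper simplifies the proof and determines the strength at which the result holds. Our contributions are the following.

**1. A short proof.** We factor the exponentiated loss into two likelihood ratios and two variables of mean at most one. Taking logarithms gives the bound (Theorem 4.1). The argument needs no variational formula, chain rule, convexity of divergence or data processing inequality.

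**2. A counterexample to the literal statement.** The proof in CZS identifies two kernels that can differ when the generator is learned. If the information term is defined by the kernel their proof uses, we recover their theorem in full. If it is Shannon's conditional mutual information, as printed, the theorem fails (Theorem 5.1). We therefore do not prove the printed statement in general.

**3. The sharp replacement.** With Shannon's quantity, the bound holds for all learners exactly when the KL term has coefficient at least $2$ and the information term has coefficient at least $1$ (Theorem 5.2).

## 2 Related Work

**Theories for encoder–generator models.** The setting, the form of the bound and the reductions behind Corollary 4.3 are due to CZS. We know of no other proof of their theorem and no earlier counterexample. Mbacke et al. (2023) give PAC-Bayes guarantees for VAEs with a fixed generator. Futami and Fujisawa (2025, 2026) obtain information-theoretic bounds for VAEs that depend on the encoder and the latent variables, together with Wasserstein-2 bounds for generation.

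**Information-theoretic learning theory.** Xu and Raginsky (2017) bound generalization error by mutual information, and Bu et al. (2020) do so one sample at a time. Wu et al. (2022, Corollary 2) add a KL term under the square root to account for distribution shift. The bounds here have that shape, with the shift occurring in the latent code. The closest proof technique is that of Hellström and Durisi (2020), who divide an exponentiated loss by a likelihood ratio and credit Catoni (2007) as inspiration. We borrow this device and their way of choosing the free parameter. What we add is a two-stage factorization adapted to a learned encoder and generator.

## 3 Problem Setup

**Notations.** Spaces are standard Borel, kernels are jointly measurable, and logarithms are natural. We write $[m]=\{1,\dots,m\}$, and $\mathbb D_{KL}$ denotes the Kullback–Leibler divergence. For $R>0$, a variable $Y$ is $R$-sub-Gaussian if $\mathbb E e^{\eta(Y-\mathbb EY)}\le e^{\eta^2R^2/2}$ for all $\eta\in\mathbb R$.

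### 3.1 Encoder–Generator Formulation

A sample $S=(X_1,\dots,X_m)\sim P_X^m$ determines an encoder $E_S$ and a generator $G_S$, both Markov kernels. If training is randomized, append the seed to $S$. Given $S$, the $i$th point is reconstructed by drawing
$$Z_i\sim E_S(X_i),\qquad \hat X_i\sim G_S(Z_i).$$
New data are generated by drawing the code from a fixed prior $\pi$ instead.

The loss $\Delta(\hat x,z,x)$ is a fixed measurable real function, such as $\|\hat x-x\|$. The log-loss of a positive decoder density $q_S(\cdot\mid z)$ is included as in CZS (Appendix C.1.1): the output $\hat x$ is that density itself, and $\Delta(\hat x,z,x)=-\log\hat x(x)$.

### 3.2 Setup for Generalization Analysis

Let $\bar G(z)=\mathbb E_S\,G_S(z)$ be the **averaged generator**, which CZS denote by $Q_{\hat X|Z}$. A generated point, its code and a fresh data point have the joint law
$$Q(d\hat x,dz,dx)=\bar G(z)(d\hat x)\,\pi(dz)\,P_X(dx).$$
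The expected **generation error**, the expected **empirical reconstruction error** and the **generalization gap** are
$$L=\mathbb E_Q\Delta,\qquad \hat L=\frac1m\sum_{i=1}^m\mathbb E\,\Delta(\hat X_i,Z_i,X_i),\qquad \mathrm{gen}=L-\hat L .$$
The encoder term is
$$K_i=\mathbb E_S\,\mathbb D_{KL}\big(E_S(X_i)\,\|\,\pi\big).$$
There are two candidates for the generator term:
$$
\begin{aligned}
I_i&=\mathbb E\,\mathbb D_{KL}\big(P_{\hat X_i|Z_i,X_i}\,\|\,P_{\hat X_i|Z_i}\big)=I(\hat X_i;X_i\mid Z_i),\\
J_i&=\mathbb E\,\mathbb D_{KL}\big(P_{\hat X_i|Z_i,X_i}\,\|\,\bar G(Z_i)\big).
\end{aligned}
$$
CZS assert that if $\Delta$ is $R$-sub-Gaussian under $Q$, then
$$|\mathrm{gen}|\le\frac{\sqrt2R}{m}\sum_{i=1}^m\sqrt{K_i+I_i}.\tag{1}$$
The quantity that arises in their proof is $J_i$, which they take to be $I_i$. Their Appendix D.2 likewise uses $\bar G(Z_i)$ as the law of $\hat X_i$ given $Z_i$.

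## 4 General Theoretical Results

Our main result uses the hypothesis of CZS and nothing further.

**Theorem 4.1.** *For any learned encoder and generator, if $\Delta$ is $R$-sub-Gaussian under $Q$, then*
$$|\mathrm{gen}|\le\frac{\sqrt2R}{m}\sum_{i=1}^m\sqrt{K_i+\min\big\{J_i,\ I(\hat X_i,Z_i;X_i)\big\}}.\tag{2}$$

**Discussion.** The first entry of the minimum gives the CZS theorem with the information term read as in their proof. The second shows that (1) also becomes true if $Z_i$ is observed jointly with $\hat X_i$ instead of being conditioned on.

Both come from one observation. Drawing $Z_i$ from the prior instead of the encoder costs $K_i$. After this change, each of the pairs $(Z_i,X_i)$ and $(\hat X_i,Z_i)$ has the same law as under $Q$. We may keep either pair and pay for redrawing the third variable. The two prices are the two entries of the minimum. The proof is in Appendix B.1.

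The first corollary expresses the result in terms of $I_i$.

**Corollary 4.2.** *Under the hypothesis of Theorem 4.1,*
$$|\mathrm{gen}|\le\frac{\sqrt2R}{m}\sum_{i=1}^m\sqrt{2K_i+I_i}.\tag{3}$$
*If moreover $P_{\hat X_i|Z_i}=\bar G(Z_i)$ almost surely for each $i$, then (1) holds as printed.*

The second bounds the distance from $P_X$ to the distribution $Q_X^S$ of the data generated by the trained model.

**Corollary 4.3.** *Under the hypothesis of Theorem 4.1, let $B$ be the right side of (2) or (3).*

*(a) For $\Delta=\|\hat x-x\|$, the Wasserstein-1 distance satisfies $\mathbb E_S\,\mathbb D_{W_1}(P_X\|Q_X^S)\le\hat L+B$.*

*(b) For the log-loss, suppose $P_X$ has a density with finite entropy $h(P_X)$ relative to the decoder's base measure. Then $\mathbb E_S\,\mathbb D_{KL}(P_X\|Q_X^S)\le\hat L+B-h(P_X)$.*

Both corollaries are proved in Appendix B.2.

## 5 Analysis of Memorizing Generators

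Consider a generator that can decode only the codes it saw in training. Let $x_0,\dots,x_n\in\mathbb R^n$ be at pairwise distance $1$, and let $\Delta=\|\hat x-x\|$. Take $P_X$ uniform on $\{x_1,\dots,x_n\}$ and $\pi$ uniform on $[n]$. Set $E(x_0)=\pi$ and, for $j\in[n]$,
$$E(x_j)=\delta_j,\qquad G_S(j)=\begin{cases}\delta_{x_j}&\text{if }x_j\in S,\\ \delta_{x_0}&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 5.1.** *For the model (4) with $n=2$ and $m=1$, the loss is $\frac12$-sub-Gaussian and $\mathrm{gen}=\frac34$. The right side of (1) equals $\sqrt{(\log2)/2}<0.59$. Hence (1) is false.*

The loss takes values in $\{0,1\}$, so it does not matter under which law sub-Gaussianity is assumed. The violation also persists for kernels with full support (Appendix C.1). The next theorem shows that it occurs at every sample size and that (3) has the best possible constants.

**Theorem 5.2.** *Fix $m\ge1$ and $\alpha,\beta\ge0$. The inequality*
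$$|\mathrm{gen}|\le\frac{\sqrt2R}{m}\sum_{i=1}^m\sqrt{\alpha K_i+\beta I_i}\tag{5}$$
*holds in every instance satisfying the hypothesis of Theorem 4.1 if and only if $\alpha\ge2$ and $\beta\ge1$. These conditions are necessary even for finite spaces, the Euclidean loss and a fixed encoder.*

The proof is in Appendix C.2.

**Comparison with the earlier proof.** Let $P_i$ be the law of $(\hat X_i,Z_i,X_i)$. CZS apply the Donsker–Varadhan formula to $\mathbb D_{KL}(P_i\|Q)$, bound this divergence by $K_i+I_i$, and optimize for each sign of the gap. The middle step is justified on the ground that reconstruction and generation share a generator. However,
$$P_{\hat X_i|Z_i=z}=\mathbb E[G_S(z)\mid Z_i=z],\qquad\text{whereas}\qquad\bar G(z)=\mathbb E[G_S(z)],$$
and observing $Z_i$ changes the law of $S$. In Theorem 5.1, $\mathbb D_{KL}(P_1\|Q)=\log4$, while $K_1+I_1=\log2$.

Our proof is also a change of measure, but it has no such middle step. No divergence is decomposed or compared with another. Each term of the bound enters directly through its definition as an expected log-likelihood ratio.

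**Consequences for VAEs and DMs.** The Wasserstein and KL bounds of CZS (their Corollaries 4.2 and 4.3) also fail as printed; see Appendix C.3. By our Corollary 4.3, both hold with $2K_i$ in place of $K_i$, and so does their VAE bound (their Theorem 5.1). Their diffusion bound (their Theorem 6.2) uses the general theorem only through the KL corollary. Multiplying its term $T_2$ by $\sqrt2$ repairs that step.

## 6 Conclusion

Two likelihood ratios suffice to bound the generalization gap of an encoder–generator model. The bound of CZS holds with its original constants when information is measured against the averaged generator. With Shannon's conditional mutual information, the encoder term must be doubled, which increases the bound by a factor of at most $\sqrt2$. Limitations are discussed in Appendix D.

## A Preliminaries

### A.1 Likelihood Ratios

Let $Y\sim P$. If $\mathbb D_{KL}(P\|P')<\infty$, then by definition $\rho=dP/dP'$ exists, and $\log\rho(Y)$ is integrable with mean $\mathbb D_{KL}(P\|P')$. For every measurable $f\ge0$,
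$$\mathbb E\,\frac{f(Y)}{\rho(Y)}=\int_{\{\rho>0\}}f\,dP'\le\int f\,dP'.\tag{6}$$

### A.2 A Lemma for the Lower Bounds

The next lemma is used only in Appendix C. It follows from the inequality of Kearns and Saul (1998), proved rigorously by Berend and Kontorovich (2013). For completeness we derive it from the tangent bound of Jaakkola and Jordan (2000).

**Lemma A.1.** *Let $\xi$ be Bernoulli with mean $p$, where $0<p\le p_0<\frac12$, and let $c>0$. Then for any constant $c_0$, the variable $c_0-c\,\xi$ is $R$-sub-Gaussian with $2R^2=c^2/\log(1/p_0-1)$.*

*Proof.* Put $\ell=\log(1/p-1)>0$. The function $u\mapsto\log\cosh\sqrt u$ is concave, since its derivative $\tanh\sqrt u/(2\sqrt u)$ decreases. Its slope at $\ell^2/4$ is $(1-2p)/\ell$. So for all real $t$,
$$\log\mathbb Ee^{t\xi}=\frac t2+\log\cosh\frac{t-\ell}2-\log\cosh\frac\ell2\le\frac t2+\frac{1-2p}{\ell}\cdot\frac{t^2-2t\ell}4\le pt+\frac{t^2}{4\ell}.$$
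Take $t=-c\eta$ and use $\ell\ge\log(1/p_0-1)$. ∎

## B Proof of Main Theorem

### B.1 Bound on the Generalization Gap (Proof of Theorem 4.1)

Fix $i$. Split the reconstruction triple into a pair $W$ containing $Z_i$ and the remaining variable $V$, and split $Q$ in the same way. Put $C=\mathbb E\,\mathbb D_{KL}(P_{V|W}\|Q_{V|W})$. The two possible splits are:

| $W$ | $V$ | $Q_{V\mid W}$ | $C$ |
|---|---|---|---|
| $(Z_i,X_i)$ | $\hat X_i$ | $\bar G(Z_i)$ | $J_i$ |
| $(\hat X_i,Z_i)$ | $X_i$ | $P_X$ | $I(\hat X_i,Z_i;X_i)$ |

Choose one with the smaller $C$. We may assume $K_i+C<\infty$. Then the likelihood ratios
$$a=\frac{dE_S(X_i)}{d\pi}(Z_i),\qquad b=\frac{dP_{V|W}}{dQ_{V|W}}(V)$$
satisfy $\mathbb E\log a=K_i$ and $\mathbb E\log b=C$. For $\eta\in\mathbb R$, define
$$F=e^{\eta(L-\Delta)-\eta^2R^2/2},\qquad\varphi(w)=\int F(v,w)\,Q_{V|W=w}(dv).$$
The sub-Gaussian hypothesis gives $\int\varphi\,dQ_W=\mathbb E_QF\le1$.

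By (6), dividing by $a$ replaces the law of $(S,Z_i,\hat X_i)$ with $P_S(ds)\,\pi(dz)\,G_s(z)(d\hat x)$. Under the latter, $(Z_i,X_i)$ has law $\pi\otimes P_X$ and $(\hat X_i,Z_i)$ has law $\bar G(z)(d\hat x)\pi(dz)$. So $W$ has law $Q_W$ for either split. Likewise, dividing by $b$ replaces $P_{V|W}$ with $Q_{V|W}$. Therefore
$$\mathbb E\,\frac{\varphi(W)}{a}\le1,\qquad\mathbb E\,\frac{F(V,W)}{b\,\varphi(W)}\le1.\tag{7}$$
The first inequality also shows that the positive variable $\varphi(W)$ is almost surely finite.

Now write $F=a\cdot b\cdot\frac{\varphi}{a}\cdot\frac{F}{b\varphi}$, take logarithms, and apply $\log t\le t-1$ to the last two factors:
$$\eta(L-\Delta)-\frac{\eta^2R^2}2\le\log a+\log b+\Big(\frac\varphi a-1\Big)+\Big(\frac F{b\varphi}-1\Big).$$
The right side is integrable, so the choices $\eta=\pm1$ show that $\Delta=\Delta(\hat X_i,Z_i,X_i)$ is integrable. Let $g_i=L-\mathbb E\Delta$. Taking expectations and using (7),
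$$\eta g_i-\frac{\eta^2R^2}{2}\le K_i+C.$$
At $\eta=g_i/R^2$ this reads $g_i^2\le2R^2(K_i+C)$. Since $\mathrm{gen}=\frac1m\sum_ig_i$, the triangle inequality gives (2). ∎

### B.2 Consequences (Proof of Corollaries 4.2 and 4.3)

*Proof of Corollary 4.2.* The chain rule gives $I(\hat X_i,Z_i;X_i)=I(Z_i;X_i)+I_i$. Since $X_i$ is a coordinate of $S$,
$$I(Z_i;X_i)\le I(Z_i;S)\le I(Z_i;S)+\mathbb D_{KL}(P_{Z_i}\|\pi)=K_i.$$
Thus the second entry of the minimum in (2) yields (3). If $P_{\hat X_i|Z_i}=\bar G(Z_i)$, then $J_i=I_i$ by definition, and the first entry yields (1). ∎

*Proof of Corollary 4.3.* We follow the reductions of CZS. In both cases $L\le\hat L+B$. For (a), the independent coupling of $P_X$ and $Q_X^S$ has expected cost $L$. For (b), Jensen's inequality gives
$$\mathbb D_{KL}(P_X\|Q_X^S)+h(P_X)=\mathbb E_{X}\big[-\log\mathbb E_{Z\sim\pi}\,q_S(X\mid Z)\big]\le\mathbb E_X\mathbb E_{Z\sim\pi}\big[-\log q_S(X\mid Z)\big],$$
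and the mean of the right side over $S$ is $L$. ∎

## C Proofs for Memorizing Generators

### C.1 Proof of Theorem 5.1

First consider (4) for general $n$ and $m$. Reconstruction is exact, so $\hat L=0$. The encoder outputs a point mass, so $K_i=\log n$. The code $Z_i$ determines $X_i$, so $I_i=0$.

Under $Q$ the loss is $1-\xi$, where $\xi$ indicates that $x_Z\in S$ and that the fresh point equals $x_Z$. Hence
$$\mathrm{gen}=1-p,\qquad p=\mathbb E\xi=\frac1n\Big(1-\Big(1-\frac1n\Big)^m\Big)\le\frac m{n^2}.\tag{8}$$

For $n=2$ and $m=1$ we get $p=\frac14$. By Hoeffding's lemma, any variable with values in $[0,1]$ is $\frac12$-sub-Gaussian. So (1) would give $\frac34\le\sqrt{(\log2)/2}<0.59$, which is false. ∎

For a version with full support, mix each of $P_X$, $E(x)$ and $G_S(z)$ with the uniform distribution on its finite space, giving the latter weight $\varepsilon$. The value $R=\frac12$ remains valid, and $\mathrm{gen}$, $K_1$ and $I_1$ are continuous in $\varepsilon$. The violation therefore persists for small $\varepsilon>0$.

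### C.2 Proof of Theorem 5.2

Sufficiency is (3). For necessity, fix $m$ and let $n\to\infty$ in two examples.

**The encoder coefficient.** In the model (4), Lemma A.1 and (8) allow $2R^2=1/\log(n^2/m-1)$. Then (5) implies
$$\Big(1-\frac m{n^2}\Big)^2\le\frac{\alpha\log n}{\log(n^2/m-1)}.$$
The limit is $1\le\alpha/2$.

**The generator coefficient.** Let $e_0,\dots,e_n$ be orthonormal, and let $P_X$ be uniform on $\{e_1,\dots,e_n\}$. Take a one-point latent space, so that $K_i=0$. With $A=\{j:e_j\in S\}$, let the generator output
$$y_A=\sqrt{m-|A|}\;e_0+\sum_{j\in A}e_j.$$
Since $\|y_A\|^2=m$, for $j\in[n]$ we have
$$\|y_A-e_j\|=\sqrt{m+1}-c\,\mathbf 1\{j\in A\},\qquad c=\sqrt{m+1}-\sqrt{m-1}.$$
The indicator equals $1$ in reconstruction and has mean $\mathbb E|A|/n\le m/n$ under $Q$. Thus $\mathrm{gen}\ge c(1-m/n)$, and Lemma A.1 allows $2R^2=c^2/\log(n/m-1)$. Also $I_i\le\log n$, because $X_i$ takes $n$ values. Then (5) implies
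$$\Big(1-\frac mn\Big)^2\le\frac{\beta\log n}{\log(n/m-1)}.$$
The limit is $1\le\beta$. ∎

### C.3 Failure of the Printed Corollaries

The corollaries of CZS are the two parts of our Corollary 4.3 with $B$ taken to be the right side of (1). Fix $m$ and let $n\to\infty$.

**Wasserstein distance.** In the model (4), $Q_X^S$ puts mass at least $1-m/n$ on $x_0$, which is at distance $1$ from every data point. So $\mathbb D_{W_1}(P_X\|Q_X^S)\ge1-m/n$. With $2R^2=1/\log(n^2/m-1)$, the printed upper bound tends to $1/\sqrt2$.

**KL divergence.** Keep the data, prior and encoder of (4). For $j,k\in[n]$ let
$$q_S(x_k\mid j)=\frac{\exp\big(\mathbf 1\{k=j,\ x_j\in S\}\big)}{n+2},$$
and put the remaining mass, which is positive, on $x_0$. Under $Q$ the log-loss is $\log(n+2)-\xi$, with $\xi$ as in (8). So $R$, $K_i$ and $I_i$ are unchanged. Since $\hat L=\log(n+2)-1$ and $h(P_X)=\log n$, the printed upper bound tends to $1/\sqrt2-1<0$. A KL divergence cannot be negative.

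## D Limitations

Theorem 5.2 is a worst-case statement, and (1) may hold for particular learners beyond those in Corollary 4.2. Like CZS, we bound the gap in expectation, and the bound is vacuous when its information terms are infinite. We treat only their general theorem and its direct corollaries. We make no claim about their later estimates of the information term for VAEs and discretized diffusions, or about the other steps of their diffusion analysis.
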